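# Conditions for a Unique Price Equilibrium, Pure or Mixed, in a Cognitive Radio Duopoly with Delay-Sensitive Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-stage pricing game of Tran, Hong, Han and Lee, in which a shared-use operator with a congested channel competes with an exclusive-use operator for delay-sensitive secondary users (SUs). Their equilibrium prices are derived with the queueing delay held fixed. We show that these prices are never an equilibrium once the delay responds to price deviations, and that a pure equilibrium need not exist. We then prove uniqueness among all mixed strategies in two regimes. Let $V$ be the reward for service and $\kappa$ the largest waiting cost on a dedicated channel. If $V\le\kappa$, the equilibrium is unique for every arrival rate and all traffic distributions with finite second moments. If $V\ge2\kappa$, it is unique under a strict moment inequality, and an example with equality has a continuum of equilibria. In both regimes, one explicit inequality decides whether the equilibrium is pure. When it is not, both operators randomize over the same interval, and the exclusive-use operator also uses one isolated higher price. The uniqueness proof covers other type distributions and delay functions under curvature conditions.

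## I. Introduction

A secondary operator in a cognitive radio network can sell two kinds of access. Shared-use access is interrupted by primary users (PUs) and suffers from congestion, while exclusive-use access gives each SU a dedicated channel. Tran, Hong, Han and Lee [1] modeled the competition between these services as a two-stage game. The operators post prices in Stage I, and SUs with different delay sensitivities choose an operator or balk in Stage II. The main duopoly result [1, Theorem 5] asserts that Stage I has a unique equilibrium, in which the exclusive-use price is twice the shared-use price.

The proof of that theorem differentiates the revenues while treating the shared channel's delay as a constant. In the two-stage game, however, a price change alters the load and hence the delay. This effect invalidates the price formula. It can also give the exclusive-use operator's revenue two peaks, one at a premium price and one at the rival's price. First-order conditions are then insufficient, and randomized prices have to be considered.

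Our main result, Theorem 4, establishes uniqueness with the delay response included and with arbitrary mixed strategies allowed. It holds in two regimes.

In the first regime, the reward $V$ is at most the largest waiting cost $\kappa$ on a dedicated channel. This is exactly the range in which the linear demand used in the proof of [1, Theorem 5] is valid at all prices up to $V$, and it contains all the duopoly examples of [1]. No further condition on the traffic is needed.

In the second regime, $V\ge2\kappa$ and the effective service time satisfies a moment inequality. The inequality holds, for instance, whenever PUs occupy the channel less than half of the time.

In both regimes we decide exactly when the equilibrium is pure and describe it when it is not. Outside them, we prove that an equilibrium exists and that at most one equilibrium is pure. Some restriction is necessary for full uniqueness, because the model of [1] includes a market with a continuum of equilibria.

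Section II discusses earlier work, and Section III sets up the model. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Price competition between two queues with heterogeneous waiting costs goes back to Luski [2] and to Levhari and Luski [3], who gave examples without a pure equilibrium. Armony and Haviv [4] treated two customer classes and studied the price game numerically. Bodas and Manjunath [5] allowed a continuum of types and derived conditions for symmetric pure equilibria of identical servers. As in their work, we use a market share as the variable when we compute pure equilibria.

In cognitive radio, Elias et al. [6] studied pricing between a guaranteed service and a congested best-effort service. Zou et al. [7] proved an equilibrium uniqueness result for a duopoly of preemptive-priority M/M/1 queues. For congested markets with homogeneous users, Acemoglu and Ozdaglar [8] showed that pure equilibria can fail to exist while mixed ones do exist. Mixed equilibria were characterized by Osborne and Pitchik [9] for duopolies with hard capacities, where the rival's price affects demand only through the order of the two prices. In our game, demand depends on the size of the price difference. We know of no earlier theorem on uniqueness among mixed strategies for this game.

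Our uniqueness proof borrows two ideas from analysis. One is to translate a solution until it meets another, as in the sliding method of Berestycki and Nirenberg [10]. The other is the positivity of solutions of Volterra equations with log-convex kernels, as in Miller [11]. We prove the versions that we need.

## III. System Model

We use the model of [1], with a shared-use operator $\mathcal O_1$ and an exclusive-use operator $\mathcal O_2$.

### A. SUs

SUs arrive at rate $\lambda>0$ with jobs of mean length $x>0$. Each has a private waiting cost $\theta$ per unit time. Its distribution function $F$ is continuous, vanishes for $\theta\le0$ and is positive for $\theta>0$. An SU who pays a price $c$ and faces a mean delay $t$ receives $V-\theta t-c$, where $V>0$. Balking gives zero.

### B. Shared-Use Operator

If a fraction $p$ of the SUs joins $\mathcal O_1$, their mean delay is $T(p)$. The function $T:[0,1]\to(x,\infty]$ is continuous and nondecreasing, and $T(0)<\infty$.

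**Definition 1.** A market is *standard* if $F$ is uniform on $[0,\theta_{\rm up}]$ and

$$T(p)=m+\frac{\lambda p\,m_2}{2(1-\lambda pm)}\quad\text{for }\lambda pm<1,\qquad T(p)=\infty\quad\text{otherwise},\tag{1}$$

where $m>x$ and $m^2\le m_2<\infty$. We write $\kappa=\theta_{\rm up}x$.

These are the markets of [1]. There, $m$ and $m_2$ are the first two moments of the service time including PU interruptions, and $1-x/m$ is the fraction of time that PUs occupy the channel. We take (1) as part of the model.

### C. Exclusive-Use Operator

The mean delay at $\mathcal O_2$ is $x$ at every load. Without a rival, its demand and revenue at price $z$ would be

$$D(z)=F\Big(\frac{V-z}{x}\Big),\qquad \rho(z)=zD(z).$$

## IV. Duopoly Market

In Stage I, $\mathcal O_1$ chooses a price $c\ge0$ and $\mathcal O_2$ simultaneously chooses a price $z\ge0$. They may randomize independently. In Stage II, the SUs see the realized prices.

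### A. Backward Induction for the Two-Stage Game

#### 1) SUs' Strategies in Stage II

Define the thresholds

$$\bar\theta(p)=\frac{z-c}{T(p)-x},\qquad\theta_1(p)=\frac{V-c}{T(p)},\qquad\theta_2=\frac{V-z}{x}.$$

As in [1], the equilibrium market shares satisfy

$$p_1=F\big(\min\{\bar\theta(p_1),\theta_1(p_1)\}\big),\qquad p_2=\big(F(\theta_2)-F(\bar\theta(p_1))\big)^+.\tag{2}$$

The right side of the first equation is nonincreasing in $p_1$ and jointly continuous in $(p_1,c,z)$. Hence the shares are unique and continuous in the prices.

For a price difference $u$, let $g(u)$ be the unique solution $p$ of

$$p=F\Big(\frac{u}{T(p)-x}\Big).$$

This is the share that $\mathcal O_1$ would have if nobody could balk. The function $g$ is continuous and nondecreasing, and it is positive exactly when $u>0$. The next lemma is proved in Appendix A.

**Lemma 1.** *For all prices, $p_1\le g(z-c)$ and $p_2=(D(z)-g(z-c))^+$. If $g(z-c)<D(z)$, then $p_1=g(z-c)$.*

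#### 2) Price Competition in Stage I

The payoffs are $cp_1$ and $zp_2$, with the shares given by (2) at every price pair. An *equilibrium* is a Nash equilibrium $(G,M)$ of this game, where $G$ and $M$ are the price distributions of $\mathcal O_1$ and $\mathcal O_2$. Together with (2), it is a subgame perfect equilibrium of the two-stage game.

If $D$ is concave on $[0,V]$, then $\rho$ is concave there. It has a unique maximizer $z_{\rm mon}$, since $D$ cannot equal a positive multiple of $1/z$ on an interval. We then define the interval

$$I=\{z\in[0,z_{\rm mon}]:g(z)<D(z)\}.$$

Derivatives at the endpoints of $I$ are taken from within $I$.

**Definition 2.** A market is *concave* if $D$ and $g$ are concave on $[0,V]$, and $g$ is $C^3$ with $g'>0$ on $I$. It is *regular* if, in addition, $D$ is $C^3$ with $D'''\le0$ on $I$, and

$$2\big(g'(u)-D'(0)\big)g'''(u)>3g''(u)^2\qquad\text{for all }u\in I.\tag{3}$$

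The following three theorems are proved in Appendices B, C and D.

**Theorem 1.** *A concave market has an equilibrium, and it has at most one pure equilibrium.*

**Theorem 2.** *Let $(G,M)$ be an equilibrium of a regular market. Let $b$ and $H$ be the largest prices in the supports of $G$ and $M$, and let $\pi$ be the revenue of $\mathcal O_2$. Then $0<b<H\in I$ and*

$$b=\frac{g(H-b)}{g'(H-b)}.\tag{4}$$

*Exactly one of the following holds.*

*(a) The equilibrium is the pure pair $(b,H)$.*

*(b) For some $a\in(0,b)$, the support of $G$ is $[a,b]$, and its atoms are exactly $a$ and $b$. The distribution $M$ consists of a positive density on $[a,b]$ and an atom at $H$. Moreover, $\pi=\rho(a)$.*

*The numbers $(b,H,\pi)$ determine the equilibrium. In case (b), the distributions solve the linear Volterra equations (12) and (13) of Appendix C.*

**Theorem 3.** *If a market is regular and $g'$ is log-convex on $I$, then it has exactly one equilibrium.*

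Both (3) and log-convexity follow from the single inequality $2g'g'''>3g''^2$, which says that $g$ has a positive Schwarzian derivative.

### B. Equilibrium of the Standard Market

We consider two regimes:

- **(U)** $V\le\kappa$;
- **(C)** $V\ge2\kappa$ and $m_2>2m(m-x)$.

In equilibrium, some SUs balk under (U), and all are served under (C). The moment inequality in (C) holds whenever $m<2x$ or $m_2\ge2m^2$.

For $0<p<1/(\lambda m)$, use the formula (1) to define

$$\phi(p)=\theta_{\rm up}\,p\,(T(p)-x),\qquad\Psi=\phi+p\phi',\qquad\Gamma=2p+\frac{\phi}{\phi'},\qquad\varepsilon=\frac{p\phi'}{\phi}>1.$$

Thus $\phi(p)$ is the price difference that sends a share $p$ to $\mathcal O_1$, and $\varepsilon$ is its elasticity. Our main result is proved in Appendix E.

**Theorem 4.** *Every standard market has an equilibrium and at most one pure equilibrium. Under (U) or (C), it has exactly one equilibrium among all mixed strategies.*

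*In these regimes, let $p^*$ be the unique solution of*

$$2\Psi(p)+\kappa\Gamma(p)=V\ \ \text{under (U)},\qquad\max\Big\{\Gamma(p),\frac{\Psi(p)}{V-\kappa}\Big\}=1\ \ \text{under (C)},\tag{5}$$

*and put $\varepsilon^*=\varepsilon(p^*)$. The equilibrium is pure if and only if*

$$\varepsilon^*-\frac1{\varepsilon^*}\le\frac{T(p^*)}{x}\ \ \text{under (U)},\qquad p^*(1+\varepsilon^*)\le1\ \ \text{under (C)}.\tag{6}$$

*If (6) holds, the prices are*

$$(c^*,z^*)=\big(p^*\phi'(p^*),\ \Psi(p^*)\big).\tag{7}$$

*Otherwise the equilibrium has the form in Theorem 2(b).*

In this notation, the prices of [1, Theorem 5] are $(\phi(p^\circ),2\phi(p^\circ))$, where $4\phi(p^\circ)+3\kappa p^\circ=V$. They result from (5) and (7) under (U) if $\varepsilon$ is replaced by $1$, its value for a constant delay. The two corollaries below are proved in Appendix F.

**Corollary 1.** *The pair $(\phi(p^\circ),2\phi(p^\circ))$ is not an equilibrium of any standard market. Under (U), the following also hold.*

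*(a) If the equilibrium is pure, then $c^*>\phi(p^\circ)$ and $z^*>2\phi(p^\circ)$.*

*(b) If $m\ge3x/2$ and $m_2\ge2mx$, the equilibrium is pure for every $\lambda$.*

*(c) Fix all parameters except $\lambda$. For all sufficiently large $\lambda$, the equilibrium is pure if $m_2>2mx$, and it is not pure if $m_2<2mx$.*

Theorem 3 also applies to some nonuniform types, such as the following heavy-tailed family.

**Corollary 2.** *Let $F(\theta)=\theta/(\theta+\theta_0)$ for $\theta\ge0$, where $\theta_0>0$. Let $T$ be as in Definition 1, with $m_2>2m(m-x)$. Then there is exactly one equilibrium for every $V$ and every $\lambda$.*

### C. Equilibrium Summary

Table I collects the results for standard markets. Each row has at least one equilibrium and at most one pure equilibrium.

**Table I. Equilibria of the standard market**

| Parameters | Uniqueness among mixed strategies |
|---|---|
| $V\le\kappa$ | Unique; pure exactly when (6) holds |
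| $\kappa<V<2\kappa$ | Not settled here |
| $V\ge2\kappa$ and $m_2>2m(m-x)$ | Unique; pure exactly when (6) holds |
| $V\ge2\kappa$ and $m_2\le2m(m-x)$ | Can fail (Section V-C); not classified here |

## V. Numerical Results

In all three examples $x=1$, and the PU busy and idle periods are exponential with rates $\mu_{\rm on}$ and $\mu_{\rm off}$. The moments $m$ and $m_2$ come from the formulas of [1].

### A. A Pure Equilibrium

The exponential example of [1] has $V=\theta_{\rm up}=\lambda=1$, $m=4/3$ and $m_2=4$. Here $p^*\approx0.155$, $\varepsilon^*\approx1.68$ and $T(p^*)\approx1.72$, so (6) holds. The equilibrium prices are about $(0.188,0.299)$, whereas the formula of [1] gives about $(0.126,0.251)$.

### B. No Pure Equilibrium

Take exponential jobs, $V=\theta_{\rm up}=1$, $\mu_{\rm on}=10/11$, $\mu_{\rm off}=1/11$ and $\lambda=2285/407$. Then $m=11/10$ and $m_2=66/25$. Equation (5) has the exact solution $p^*=37/457$, with $T(p^*)=23/10$ and $\varepsilon^*=37/13$.

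Since $37/13-13/37>23/10$, the unique equilibrium is not pure. At the candidate (7), $\mathcal O_2$ earns about $0.2082$, and matching its rival's price would earn it about $0.2098$.

### C. A Continuum of Equilibria

Take Erlang-2 jobs, $\mu_{\rm on}=16/5$, $\mu_{\rm off}=64/5$, $\lambda=1/5$, $\theta_{\rm up}=1/4$ and $V=3$. Then $m=5$ and $m_2=40=2m(m-x)$. Also $g(u)=u/(1+u)$ for $u\ge0$, and $D=1$ on $I=[0,11/4]$.

Against $c=1$, every $z\in[1,11/4]$ earns $\mathcal O_2$ exactly $1$, and all other prices earn less. Let $M$ be any distribution on $[3/2,2]$ such that

$$\int(z^{-1}+z^{-2})\,M(dz)=1.\tag{8}$$

There is a continuum of these, because the integrand decreases from $10/9$ to $3/4$. Against $M$, the revenue of $\mathcal O_1$ is concave on $[0,3/2]$ and nonincreasing afterwards. By (8), its derivative vanishes at $c=1$. Each such $M$ therefore forms an equilibrium with $c=1$. Hence the strict inequality in (C) cannot be replaced by a weak one.

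## VI. Conclusion

When the delay responds to prices, the duopoly of [1] may have no pure equilibrium. Under (U) or (C) it nevertheless has exactly one equilibrium, and (6) decides whether that equilibrium is pure. Uniqueness can fail outside these regimes, and a full classification of the remaining parameters is left open.

## Appendix A: Proof of Lemma 1

Write $g=g(z-c)$. The map $p\mapsto F(\bar\theta(p))$ is nonincreasing and has the fixed point $g$. Since $p_1\le F(\bar\theta(p_1))$, we get $p_1\le g\le F(\bar\theta(p_1))$. If $g\ge D(z)$, then (2) gives $p_2=0$.

If $g<D(z)$, then $\bar\theta(g)<\theta_2$. The delay $T(g)$ is finite, since otherwise $g=F(0)=0$, whereas $T(0)<\infty$. The identity

$$T(g)\,\theta_1(g)=(T(g)-x)\,\bar\theta(g)+x\,\theta_2$$

shows that $\theta_1(g)\ge\bar\theta(g)$. Hence $p_1=g$ solves (2), and $p_2=D(z)-g$. ∎

## Appendix B: Proof of Theorem 1

Glicksberg's theorem [12] states that a game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium. Apply it with prices in $[0,V]$. Higher prices earn zero, so the result is also an equilibrium of the unrestricted game.

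Against any $G$, a small price $z>0$ earns $\mathcal O_2$ at least $z(D(z)-g(z))>0$. Its best responses therefore lie in $(0,V)$.

**Lemma 2.** *In a concave market, let $G$ be supported in $[0,b]$, and let $H>b$ be a best response to $G$. Then $H\in I$.*

*Proof.* The set $C=\{c\in[0,b]:g(H-c)<D(H)\}$ has positive probability. By Lemma 1, the function

$$z\mapsto\int_C z\big(D(z)-g(z-c)\big)\,G(dc)$$

is at most the revenue of $\mathcal O_2$, with equality at $H$. Its left derivative at $H$ is therefore nonnegative. So for some $c\in C$,

$$D(H)\ge\rho'_-(H)\ge g(H-c)+Hg'_-(H-c)\ge g(H)+(H-c)g'_-(H-c),$$

where the last step uses the concavity of $g$. In particular $\rho'_-(H)>0$, so $H\le z_{\rm mon}$. If $g'_-(H-c)>0$, the display gives $g(H)<D(H)$. Otherwise concavity gives $g(H)=g(H-c)<D(H)$. ∎

Consider any equilibrium $(G,M)$, with supports $S_1$ and $S_2$. By continuity, every point of a support is a best response. Thus $S_2$ is a compact subset of $(0,V)$; let $H=\max S_2$. A small positive price earns $\mathcal O_1$ a positive revenue, so $S_1$ is a compact subset of $(0,H)$. Lemma 2 now gives $S_2\subset I$.

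For $z\in I$ and $c\ge0$ we have $g(z-c)<D(z)$. By Lemma 1, the revenues from a price $c\ge0$ and from a price $z\in I$ are

$$r(c)=c\int g(z-c)\,M(dz),\qquad f(z)=z\big(D(z)-e(z)\big),\tag{9}$$

where, writing $G(c)$ for the distribution function,

$$e(z)=\int g(z-c)\,G(dc)=\int_0^z g'(z-c)\,G(c)\,dc.\tag{10}$$

At a pure equilibrium $(b,H)$, the condition $r'(b)=0$ is (4). The function $g/g'$ is strictly increasing on $I$. Two distinct pure equilibria $(b_i,b_i+u_i)$, $i=0,1$, can thus be labeled so that $b_0<b_1$ and $u_0<u_1$.

All four prices $b_i+u_j$ lie in $I$. In equilibrium $i$, operator $\mathcal O_2$ does not gain by moving to $b_i+u_{1-i}$. Adding these two inequalities gives

$$\rho(b_0+u_0)+\rho(b_1+u_1)-\rho(b_0+u_1)-\rho(b_1+u_0)\ge(b_1-b_0)\big(g(u_1)-g(u_0)\big)>0.$$

This contradicts the concavity of $\rho$. ∎

## Appendix C: Proof of Theorem 2

We first show that, above its rival's prices, the revenue of $\mathcal O_2$ changes curvature at most once.

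**Lemma 3.** *In a regular market, let $t>0$, and let $\nu$ be a nonzero measure on $[0,t]$ of mass at most one. On $I\cap[t,\infty)$, define*

$$f_\nu(z)=z\Big(D(z)-\int g(z-c)\,\nu(dc)\Big).$$

*Then $z^3f_\nu''(z)$ is strictly decreasing. In particular, if $z_0$ is an interior local maximizer of $f_\nu$, then $f_\nu'<0$ on $I\cap(z_0,\infty)$.*

*Proof.* Write $f_\nu=-zN$. Then $-(z^3f_\nu'')'=z^2(z^2N'''+6zN''+6N')$. We have $D'''\le0$, $D''\le0$ and $D'(z)\le D'(0)\le0$. Since $\nu$ has mass at most one,

$$z^2N'''+6zN''+6N'\ge\int\Big[z^2g'''+6zg''+6\big(g'-D'(0)\big)\Big]\,\nu(dc),$$

with the derivatives of $g$ evaluated at $z-c$. By (3), the quadratic $\xi^2g'''+6\xi g''+6(g'-D'(0))$ in $\xi$ has a negative discriminant. Its constant term is positive, so the integrand is positive.

At an interior local maximizer, $f_\nu'=0$ and $f_\nu''\le0$. Both derivatives are therefore negative to its right. ∎

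We use the notation of Appendix B and put $a=\min S_1>0$ and $b=\max S_1<H$.

*Step 1: a point of $S_2$ lies strictly between any two points $c<c'$ of $S_1$.* Suppose not. On $[c,c']$, the function $t\mapsto tg(z-t)$ vanishes when $z\le c$. It is strictly concave when $c'\le z\le H$, and such $z$ have positive probability. Hence $r$ is strictly concave on $[c,c']$ and cannot be maximal at both ends.

*Step 2: the supports.* Suppose that $c<c'$ lie in $S_1$ and that $(c,c')$ misses $S_1$. By Step 1 there is $z_0\in S_2\cap(c,c')$. Let $\nu$ be the restriction of $G$ to $[0,c]$. Then $f=f_\nu$ on $[c,c']$ and $f(H)\le f_\nu(H)$. Lemma 3 gives $f_\nu(H)<f_\nu(z_0)=\pi$, which contradicts $f(H)=\pi$. Thus $S_1=[a,b]$.

Lemma 3 with $\nu=G$ shows in the same way that $S_2$ misses $(b,H)$. On $[0,a]$ the function $f=\rho$ is strictly increasing, so $S_2$ misses $[0,a)$. Therefore $S_2\subset[a,b]\cup\{H\}$, and $q=M(\{H\})>0$. If $a<b$, Step 1 shows that the closed set $S_2$ contains $[a,b]$.

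*Step 3: the first-order condition of $\mathcal O_1$.* For $c\in[a,b]$,

$$r'_+(c)=\int_{(c,H]}\big[g(z-c)-cg'(z-c)\big]M(dz),\qquad r'_-(c)=r'_+(c)-cg'(0)M(\{c\}).$$

Optimality requires $r'_-(c)\ge0\ge r'_+(c)$. Hence $M(\{c\})=0$ and $r'(c)=0$. At $c=b$ this gives (4). If $a=b$, it also shows that $M$ is concentrated at $H$, which is case (a).

*Step 4: the distribution $G$.* Put $w(z)=D(z)-\pi/z$. Since $f\le\pi$, we have $e\ge w$ on $I\setminus\{0\}$, with equality on $S_2$. Also $e=0$ on $[0,a]$. Whether or not $a=b$, it follows that

$$e\ge w^+\ \text{on }I\setminus\{0\},\qquad e=w^+\ \text{on }(0,b],\qquad e(H)=w(H).\tag{11}$$

Moreover $\rho(a)\le\pi$, with equality if $a<b$. So $a$ is the largest point of $[0,b]$ at which $\rho\le\pi$, and it is determined by $(b,\pi)$.

Assume from now on that $a<b$. Taking right derivatives of $e=w$ in (10) gives

$$g'(0)G(z)+\int_a^z g''(z-c)G(c)\,dc=w'(z),\qquad a\le z<b.\tag{12}$$

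By Gronwall's inequality, (12) has at most one bounded solution. The equation shows that $G$ is continuous on $[a,b)$ and that $G(a)=\rho'(a)/(ag'(0))>0$.

The function $f$ is maximal at both $b$ and $H$, so it is not strictly concave on $[b,H]$. Lemma 3 then forces $f''(b+)>0$, and maximality at $b$ forces $f'_+(b)<0$. Since $f'_-(b)=0$ and $f'_+(b)-f'_-(b)=-bg'(0)G(\{b\})$, the point $b$ is an atom of $G$.

*Step 5: the distribution $M$.* Let $J(t,z)=2g'(z-t)-tg''(z-t)>0$. Then

$$g(z-c)-cg'(z-c)=-zg'(0)+\int_c^zJ(t,z)\,dt.$$

By Step 3 and Fubini's theorem, for every $c\in[a,b]$,

$$g'(0)\int_{(c,H]}z\,M(dz)=\int_c^H\int_{(t,H]}J(t,z)\,M(dz)\,dt.$$

Thus $M$ has a bounded positive density $h$ on $[a,b]$, and

$$g'(0)\,t\,h(t)=qJ(t,H)+\int_t^bJ(t,z)h(z)\,dz,\qquad q+\int_a^bh(t)\,dt=1.\tag{13}$$

The first equation determines $h/q$, again by Gronwall's inequality. The second determines $q$. ∎

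## Appendix D: Proof of Theorem 3

**Lemma 4.** *Let $k$ be positive, $C^2$ and log-convex on $[0,\ell]$, and let $\Delta$ be bounded and measurable. Put $\delta(z)=\int_0^zk(z-c)\Delta(c)\,dc$. If $\delta\ge0$ on $[0,t]$ for some $t\in(0,\ell)$, then*

$$\Phi(z)=\frac1{k(z-t)}\int_0^tk(z-c)\Delta(c)\,dc$$

*is nonnegative and nondecreasing on $[t,\ell]$.*

*Proof.* We have $\Phi(t)=\delta(t)/k(0)\ge0$. Fix $0\le v<v'\le\ell-t$. For $\sigma\in[0,t]$, define

$$\psi(\sigma)=\frac{k(v+\sigma)}{k(v)k(\sigma)}\left(\frac{k(v)k(v'+\sigma)}{k(v')k(v+\sigma)}-1\right).$$

By log-convexity, both factors are nonnegative and nondecreasing. Hence $\psi'\ge0$, and clearly $\psi(0)=0$. Log-convexity also gives

$$K(\sigma,\tau):=-\frac{\partial}{\partial\sigma}\,\frac{k(\sigma-\tau)}{k(\sigma)}\ge0\qquad(0\le\tau\le\sigma).$$

Consider the Volterra equation

$$\frac{k(0)}{k(\sigma)}\,\omega(\sigma)=\psi'(\sigma)+\int_0^\sigma K(\sigma,\tau)\,\omega(\tau)\,d\tau.$$

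Its Neumann series converges uniformly and has nonnegative terms, so there is a continuous solution $\omega\ge0$. Integrating the equation gives

$$k(\sigma)\psi(\sigma)=\int_0^\sigma k(\sigma-\tau)\,\omega(\tau)\,d\tau.$$

Therefore, by Fubini's theorem,

$$\Phi(t+v')-\Phi(t+v)=\int_0^tk(\sigma)\psi(\sigma)\Delta(t-\sigma)\,d\sigma=\int_0^t\omega(\tau)\,\delta(t-\tau)\,d\tau\ge0.\qquad∎$$

An equilibrium exists by Theorem 1. Take two equilibria and index the objects of Appendix C by $i=0,1$, with $\pi_0\le\pi_1$. We translate equilibrium $0$ to the right and show that the translation must be zero.

*Step 1: the translation.* Let $y=e_1(H_1)>0$. By (11),

$$e_0(H_1)\ge w_0(H_1)\ge w_1(H_1)=y.$$

Since $e_0(0)=0$, there is $\zeta\in(0,H_1]$ with $e_0(\zeta)=y$. Put $s=H_1-\zeta\ge0$ and $k=g'$. On $[0,H_1]$, define

$$\Delta(c)=G_1(c)-G_0(c-s),\qquad\delta(z)=e_1(z)-e_0(z-s)=\int_0^zk(z-c)\Delta(c)\,dc.$$

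By construction, $\delta(H_1)=0$.

*Step 2: $\delta\ge0$ on $[0,t]$, where $t=\min\{b_1,b_0+s\}$.* For $0<v\le\zeta$,

$$v\big(w_1(v+s)-w_0(v)\big)=\pi_0-\pi_1\frac{v}{v+s}-v\big(D(v)-D(v+s)\big).$$

The right side is nonincreasing in $v$, because $D$ is nonincreasing and concave. It is nonnegative at $v=\zeta$, because $w_1(H_1)=e_0(\zeta)\ge w_0(\zeta)$. Hence $w_1(v+s)\ge w_0(v)$ on $(0,\zeta]$. For $s<z\le t$, (11) now gives

$$e_0(z-s)=w_0^+(z-s)\le w_1^+(z)\le e_1(z).$$

For $z\le s$ we have $e_0(z-s)=0$. This proves the claim, so Lemma 4 applies with $\ell=H_1$.

*Step 3: $b_1\ge b_0+s$.* Otherwise $t=b_1<b_0+s$. On $[t,H_1]$ we then have $\Delta(c)=1-G_0(c-s)\ge0$, with strict inequality just to the right of $t$. Lemma 4 gives

$$\delta(H_1)=k(H_1-t)\Phi(H_1)+\int_t^{H_1}k(H_1-c)\Delta(c)\,dc>0,$$

which is a contradiction.

*Step 4: $\zeta\le H_0$.* By Step 3, $t=b_0+s$. Thus $\Delta\le0$ on $[t,b_1)$ and $\Delta=0$ on $[b_1,H_1]$. For $z\in[b_1,H_1]$,

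$$\frac{\delta(z)}{k(z-t)}=\Phi(z)+\int_t^{b_1}\frac{k(z-c)}{k(z-t)}\,\Delta(c)\,dc.$$

By log-convexity, the ratio in the integral is nonincreasing in $z$. The right side is therefore nondecreasing. It vanishes at $H_1$, so $\delta\le0$ on $[b_1,H_1]$.

On that interval we now have $w_1(z)\le e_1(z)\le e_0(z-s)$, with equality at $H_1$. Since $\zeta>b_0$, the function $e_0$ is differentiable at $\zeta$. Comparing left derivatives gives

$$e_0'(\zeta)\le w_1'(H_1)=D'(H_1)+\frac{D(H_1)-y}{H_1}\le D'(\zeta)+\frac{D(\zeta)-y}{\zeta}.$$

The last step uses $\zeta\le H_1$, the monotonicity and concavity of $D$, and $D(H_1)-y=\pi_1/H_1>0$. As $y=e_0(\zeta)$, the display says that $f_0'(\zeta)\ge0$. If $\zeta>H_0$, then $H_0$ would be an interior maximizer of $f_0$, and Lemma 3 would give $f_0'(\zeta)<0$. Hence $\zeta\le H_0$.

*Step 5: conclusion.* Steps 3 and 4 give

$$H_1-b_1\le\zeta-b_0\le H_0-b_0.$$

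Since $g/g'$ is strictly increasing, (4) implies $b_1\le b_0$. Together with Step 3, this forces $s=0$ and $b_1=b_0$. Then $H_1=H_0$ by (4), and $\delta(H_1)=0$ yields $\pi_1=\pi_0$. By Theorem 2, the two equilibria coincide. ∎

## Appendix E: Proof of Theorem 4

*Step 1: concavity.* Put

$$A=\frac mx-1>0,\qquad B=\frac{m_2}{2mx},\qquad d=\frac AB-1,\qquad n=\frac1{1-\lambda mp}\ge1.$$

The inequality $m_2\ge m^2$ reads $2B\ge1+A$, so $-1<d<1$. The moment inequality in (C) reads $d<0$. From (1) we have $T/x=1+A+B(n-1)$, and

$$\phi=\kappa Bp(n+d),\quad\phi'=\kappa B(n^2+d),\quad\phi''=2\kappa B\lambda m\,n^3,\quad\phi'''=6\kappa B(\lambda m)^2n^4.\tag{14}$$

On $[0,V]$ we have $g=\min\{1,\phi^{-1}\}$ and $D(z)=\min\{1,(V-z)/\kappa\}$. On $I$ we have $g=\phi^{-1}$. Every standard market is therefore concave, and Theorem 1 gives the first assertion.

*Step 2: regularity.* Under (U), $z_{\rm mon}=V/2$ and $D'=-1/\kappa$ on $I$. Under (C), $z_{\rm mon}=V-\kappa$ and $D=1$ on $I$. By (14),

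$$\frac{g'g'''}{g''^2}=3-\frac{\phi'\phi'''}{\phi''^2}=\frac32\Big(1-\frac d{n^2}\Big).\tag{15}$$

Hence (3) is equivalent to

$$\big(1+|D'(0)|\,\phi'\big)\big(1-d/n^2\big)>1.$$

This is immediate under (C), and under (U) when $d\le0$. Under (U) with $d>0$, the left side is at least

$$(1+A)(1-d)=\frac{(1+A)(2B-A)}{B}\ge\frac{1+A}{B}>1.$$

The market is thus regular in both regimes.

*Step 3: uniqueness.* If $d\le0$, then (15) shows that $g'$ is log-convex, and Theorem 3 applies.

The remaining case is (U) with $A>B$. Then $2B\ge1+A$ gives $A>B>1$. We show that every equilibrium is pure, so that Theorem 1 applies.

Suppose that an equilibrium has the form in Theorem 2(b). Let $u=H-b$ and $p=g(u)$, so that $u=\phi(p)$ and $b=p\phi'(p)$ by (4). Under (U),

$$\rho(H)-\rho(b)=u\rho'(H)+u^2/\kappa.\tag{16}$$

The condition $f'(H)\ge0$ gives $\rho'(H)>e(H)$. The concavity of $g$ gives $e(H)-e(b)\le g(u)=p$. Therefore

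$$0=f(H)-f(b)=u\big(\rho'(H)-e(H)\big)+\frac{u^2}{\kappa}-b\big(e(H)-e(b)\big)>\frac{u^2}{\kappa}-bp.$$

With $j=n-1\ge0$, however, (14) and $A,B>1$ give

$$\frac{u^2}{\kappa}-bp=\kappa p^2\big[(A+Bj)^2-A-2Bj-Bj^2\big]\ge0.$$

This is a contradiction.

*Step 4: the pure candidate.* By (14),

$$\frac{\phi\phi''}{\phi'^2}=\frac{2n^2(n-1)(n+d)}{(n^2+d)^2}\le2.$$

Indeed, if $d\le0$, both $n(n-1)$ and $n(n+d)$ are at most $n^2+d$. If $0<d<1$, then $(n-1)(n+d)\le n^2$. Hence $\Gamma'=3-\phi\phi''/\phi'^2\ge1$. Both $\Gamma$ and $\Psi$ increase strictly from $0$, and $\Psi\to\infty$ as $p\to1/(\lambda m)$. So (5) has exactly one solution.

By (4), a pure equilibrium has the form $(b,H)=(p\phi'(p),\Psi(p))$. At such a pair,

$$f'(H)=\rho'(H)-\Gamma(p).$$

This derivative must be nonnegative, and it must vanish unless $H=z_{\rm mon}$. Under (U) we have $\rho'(H)=(V-2H)/\kappa$, which excludes $H=z_{\rm mon}$. Under (C) we have $\rho'(H)=1$. In each regime, these conditions and $H\le z_{\rm mon}$ amount to (5). Thus (7) is the only candidate.

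*Step 5: deviations from the candidate.* Let $(b,H)$ be given by (7), and drop the stars. Equation (5) gives $p<1/2$ and $H\le z_{\rm mon}$. By the concavity of $g$,

$$g(H)\le p+b/\phi'(p)=2p<\Gamma(p)\le\rho'(H)\le D(H),$$

so $H\in I$. The revenue $cg(H-c)$ of $\mathcal O_1$ is concave on $[0,H]$, stationary at $b$, and zero beyond $H$. Hence $b$ is a best response.

By Lemma 2, the best responses to $b$ lie in $I$. The function $f=\rho$ increases on $[0,b]$. Since $f'(H)\ge0$, Lemma 3 excludes a local maximizer in $(b,H)$.

Suppose that $f(H)\ge f(b)$. Then $H$ is optimal on $[0,H]$. If $H<z_{\rm mon}$, then $f'(H)=0$. In that case $f''(H)<0$, since otherwise Lemma 3 would make $f$ strictly convex on $[b,H]$ and give $f(b)>f(H)$. So $f$ decreases on $I$ beyond $H$.

The candidate is therefore an equilibrium if and only if $f(H)\ge f(b)$. Now $b=\varepsilon\phi$ and $H=(1+\varepsilon)\phi$. Under (U), equation (16) and $\rho'(H)=\Gamma=p(2+1/\varepsilon)$ give

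$$f(H)-f(b)=\phi\Gamma+\frac{\phi^2}{\kappa}-Hp=p\phi\Big(\frac{T(p)}x+\frac1\varepsilon-\varepsilon\Big).$$

Under (C),

$$f(H)-f(b)=H(1-p)-b=\phi\big(1-p(1+\varepsilon)\big).$$

This proves (6). If (6) fails, the equilibrium is not pure, and Theorem 2(b) applies. ∎

## Appendix F: Proofs of Corollaries 1 and 2

*Corollary 1.* By Appendix B, a pure equilibrium of any standard market satisfies (4), that is, $b=\varepsilon(H-b)$ with $\varepsilon>1$. Hence $H<2b$, which rules out $(\phi(p^\circ),2\phi(p^\circ))$.

(a) If $p^*\ge p^\circ$, then $z^*>2\phi(p^*)\ge2\phi(p^\circ)$. If $p^*<p^\circ$, then $\Gamma(p^*)<3p^\circ$, and (5) gives $2z^*>V-3\kappa p^\circ=4\phi(p^\circ)$. In both cases $c^*>z^*/2>\phi(p^\circ)$.

(b) The hypotheses say that $A\ge1/2$ and $B\ge1$. With $j=n-1$, they give $(A+Bj)^2\ge Bj(j+1)$. Hence

$$\varepsilon=1+\frac{Bj(j+1)}{A+Bj}\le1+A+Bj=\frac Tx,$$

and (6) holds.

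(c) As $\lambda\to\infty$, we have $p^*<1/(\lambda m)\to0$ and $\Gamma(p^*)\to0$. So $\Psi(p^*)\to V/2$, and (14) forces $n\to\infty$. Then $\varepsilon^*/n\to1$ and $T(p^*)/(xn)\to B$. Thus (6) eventually holds if $B>1$ and eventually fails if $B<1$. ∎

*Corollary 2.* On $[0,V]$, the demand $D$ is smooth and concave, with $D'''<0$. On $[0,\infty)$, the function $g$ is the inverse of

$$\chi(p)=\theta_0x\,\frac{p\,\big(A+(B-A)\lambda mp\big)}{(1-p)(1-\lambda mp)},\qquad0\le p<\min\{1,1/(\lambda m)\}.$$

This is the product of the nonnegative increasing convex functions $\theta_0p/(1-p)$ and $T(p)-x$, and $\chi'(0)>0$. So the market is concave.

Since $B>A$, the rational function $\chi$ has degree two, two distinct nonpositive zeros, and only positive poles. By Rolle's theorem, one of its two critical points on the Riemann sphere is real. The other is then real or infinite. Hence $\chi=L_1\circ Q\circ L_2$, where $L_1$ and $L_2$ are real Möbius maps and $Q(\xi)=\xi^2$.

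Möbius maps have zero Schwarzian derivative, and that of $Q$ is $-3/(2\xi^2)$. By the chain rule for the Schwarzian derivative, $2\chi'\chi'''<3\chi''^2$ on the domain above. Therefore

$$2g'g'''-3g''^2=\frac{3\chi''^2-2\chi'\chi'''}{\chi'^6}>0,$$

and Theorem 3 applies. ∎
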